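# A short proof of the characterization of optimality-equivalent relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** Let a nonzero linear function be maximized over a nonempty compact convex set $S\subset\mathbb R^n$, $n\ge2$. Ben-Ameur and Neto characterized the compact sets containing $S$ that have the same optimal solutions as $S$. Their criterion bounds the violation of each valid inequality in terms of its angle with the objective vector. We prove their theorem, under the same hypotheses, with one short argument for each implication. Sufficiency follows by adding two valid inequalities, and necessity from one convergent subsequence and the Cauchy–Schwarz inequality.

**Keywords** Convex relaxation · Valid inequality · Support function

## 1 Introduction

Enlarging the feasible set of an optimization problem may create new optimal solutions, even when the optimal value stays the same. A relaxation that leaves the set of optimal solutions unchanged is called *optimality-equivalent* by Ben-Ameur and Neto [1].

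They consider the maximization of $c^tx$, with $\|c\|=1$, over a nonempty compact convex set $S\subset\mathbb R^n$, $n\ge 2$. Each valid inequality with unit normal $\pi$ is loosened by an amount $f(1-\pi^tc)\ge0$, which produces a set $S_f$. Their main result [1, Theorem 4.4] says that a compact set $T\supseteq S$ is optimality-equivalent exactly when $T\subseteq S_f$ for some $f$ with $\liminf_{\epsilon\to0+}f(\epsilon)/\sqrt\epsilon=0$.

The proof in [1] is the only published one that we know. For sufficiency, it first shows that the optimal values agree, and then estimates several angles asymptotically in a three-dimensional configuration, with a separate degenerate case. For necessity, it relies on a lemma about the distance from the optimal face to the intersection of two supporting hyperplanes.

The theorem is also related to a classical fact. The directional derivative at $c$ of the support function of a compact convex set is the support function of its optimal face [4, Theorem 1.7.2]. This is a special case of Danskin's theorem [2]. A proof along that route would need this fact for both $S$ and $\operatorname{conv}T$, its uniformity over directions, a change of parameter to $\epsilon$, and again the equality of the optimal values.

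The proof given here needs none of these steps. Apart from compactness and Cauchy–Schwarz, its only tool is the separation of a point from a compact convex set. It keeps two constructions of [1]: tilting a separating inequality towards $c$, and taking for $f$ the largest violation on $T$. The comparison of a sequence of points with its limit is borrowed from the usual proof of Danskin's theorem, and a similar subsequence occurs in [1, Lemma 3.4]. The simplification comes from two choices. We normalize the separating vector so that the tilted inequality is explicit for every small $\epsilon$, which removes the angle estimates. We then test the violated inequalities at the limit point itself, which removes the lemma on hyperplanes.

Section 2 fixes the notation, and Sect. 3 records two identities for unit vectors. The theorem is proved in Sect. 4. Section 5 contains two further examples, and Sect. 6 concludes.

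## 2 Notation and simple examples

Throughout, $n\ge2$, the set $S\subset\mathbb R^n$ is nonempty, compact and convex, and $c\in\mathbb R^n$ has Euclidean norm $1$. Put

$$h(\pi)=\max_{y\in S}\pi^ty,\qquad U_\epsilon=\{\pi\in\mathbb R^n:\ \|\pi\|=1,\ \pi^tc=1-\epsilon\}\quad(0\le\epsilon\le2).$$

The tightest valid inequality for $S$ with normal $\pi$ is $\pi^tx\le h(\pi)$. So, for a function $f:[0,2]\to\mathbb R_+$, the relaxation defined in [1] is

$$S_f=\{x\in\mathbb R^n:\ \pi^tx-h(\pi)\le f(\epsilon)\ \text{ for all }\epsilon\in[0,2]\text{ and }\pi\in U_\epsilon\}.$$

No regularity is assumed of $f$.

We use the separation theorem in the following form [3, Sect. 11]: if $K\subset\mathbb R^n$ is nonempty, compact and convex and $x\notin K$, then $\sigma^tx>\max_{y\in K}\sigma^ty$ for some $\sigma\in\mathbb R^n$.

As an illustration, take $S=\{0\}\subset\mathbb R^2$ and $c=(0,1)^t$, with the two functions used in [1, Sect. 2]. For $f(\epsilon)=\epsilon$, the set $S_f$ is the unit disk centered at $-c$, and $0$ remains the only optimal solution. For $f(\epsilon)=\sqrt\epsilon$, the point $(1/\sqrt2,0)^t$ also becomes optimal. Both examples are treated for general $S$ in Sect. 5.

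## 3 Preliminary results

The square root in the theorem comes from the following computation.

**Lemma 3.1** *Let $\epsilon\in[0,2]$ and $s=\sqrt{\epsilon(2-\epsilon)}$.*

*(a) If $u$ is a unit vector orthogonal to $c$, then $(1-\epsilon)c+su\in U_\epsilon$. In particular, $U_\epsilon\ne\emptyset$.*

*(b) If $\pi\in U_\epsilon$, then $\|\pi-c\|=\sqrt{2\epsilon}$.*

*Proof* We have $(1-\epsilon)^2+s^2=1$ and $\|\pi-c\|^2=2-2\pi^tc$. □

## 4 Main results

We begin with sufficiency.

**Proposition 4.1** *Let $f:[0,2]\to\mathbb R_+$ satisfy $\liminf_{\epsilon\to0+}f(\epsilon)/\sqrt\epsilon=0$. If $x\in S_f$ and $c^tx\ge h(c)$, then $x\in S$.*

*Proof* Suppose that $x\notin S$. The set of vectors $\sigma$ with $\delta:=\sigma^tx-h(\sigma)>0$ is nonempty by separation, and open because $S$ is bounded. Since $n\ge2$, it contains a vector that is not a multiple of $c$. After positive scaling, we can write this vector as $\sigma=u+\lambda c$, where $\lambda\in\mathbb R$ and $u$ is a unit vector orthogonal to $c$.

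With $s=\sqrt{\epsilon(2-\epsilon)}$, Lemma 3.1(a) gives

$$\pi:=(1-\epsilon-\lambda s)\,c+s\,\sigma=(1-\epsilon)c+su\in U_\epsilon .$$

For all small $\epsilon>0$, we have $1-\epsilon-\lambda s\ge0$ and $s\ge\sqrt\epsilon$. Every $y\in S$ satisfies $c^t(x-y)\ge0$ and $\sigma^t(x-y)\ge\delta$, and hence $\pi^t(x-y)\ge s\delta$. Therefore

$$f(\epsilon)\ \ge\ \pi^tx-h(\pi)\ \ge\ \delta\sqrt\epsilon$$

for all small $\epsilon>0$, contrary to the assumption on $f$. □

**Corollary 4.2** *If $f$ is as in Proposition 4.1 and $S\subseteq T\subseteq S_f$, then every maximizer of $c^tx$ over $T$ lies in $S$.*

*Proof* Such a maximizer $x$ satisfies $c^tx\ge h(c)$, because $S\subseteq T$. □

We turn to necessity.

**Proposition 4.3** *Let $T\supseteq S$ be compact, and suppose that every maximizer of $c^tx$ over $T$ lies in $S$. Then $T\subseteq S_f$ for some $f:[0,2]\to\mathbb R_+$ with $\lim_{\epsilon\to0+}f(\epsilon)/\sqrt\epsilon=0$.*

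*Proof* Let

$$f(\epsilon)=\sup\{\pi^tx-h(\pi):\ x\in T,\ \pi\in U_\epsilon\}.$$

Then $0\le f\le\operatorname{diam}T$ because $S\subseteq T$, and $T\subseteq S_f$ by definition. If $f(\epsilon)/\sqrt\epsilon$ does not tend to $0$, there are $k>0$, positive numbers $\epsilon_i\to0$, vectors $\pi_i\in U_{\epsilon_i}$ and points $x_i\in T$ such that

$$\pi_i^t(x_i-y)>k\sqrt{\epsilon_i}\qquad\text{for all }y\in S.\tag{1}$$

Passing to a subsequence, we may assume that $x_i\to p\in T$. By Lemma 3.1(b), $\pi_i\to c$, so (1) gives $c^tp\ge c^ty$ for all $y\in S$. Since $S$ contains a maximizer of $c^tx$ over $T$, the point $p$ is such a maximizer too. Hence $p\in S$ and $c^t(x_i-p)\le0$. Taking $y=p$ in (1), we obtain

$$k\sqrt{\epsilon_i}\ <\ \pi_i^t(x_i-p)\ \le\ (\pi_i-c)^t(x_i-p)\ \le\ \sqrt{2\epsilon_i}\,\|x_i-p\|.$$

Thus $\|x_i-p\|>k/\sqrt2$ for all $i$, which contradicts $x_i\to p$. □

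Corollary 4.2 and Proposition 4.3 are the two implications of the theorem.

**Theorem 4.4** (Ben-Ameur and Neto [1]) *Let $n\ge2$, let $S\subset\mathbb R^n$ be nonempty, compact and convex, and let $\|c\|=1$. For every compact set $T\supseteq S$, convex or not, the following are equivalent:*

*(i) every maximizer of $c^tx$ over $T$ lies in $S$;*

*(ii) $T\subseteq S_f$ for some $f:[0,2]\to\mathbb R_+$ with $\liminf_{\epsilon\to0+}f(\epsilon)/\sqrt\epsilon=0$.*

The version for several objectives [1, Corollary 4.5] follows by applying the theorem to each of them.

**Corollary 4.5** *Let $S$ and $T$ be as in Theorem 4.4, and let $c_1,\dots,c_r$ be unit vectors. The maximizers over $T$ of each $c_j^tx$ all lie in $S$ if and only if there are functions $f_j:[0,2]\to\mathbb R_+$ with $\liminf_{\epsilon\to0+}f_j(\epsilon)/\sqrt\epsilon=0$ such that*

$$\pi^tx-h(\pi)\le\min_{1\le j\le r}f_j(1-\pi^tc_j)\qquad\text{for all }x\in T\text{ and all unit vectors }\pi.$$

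**Remarks**

- By Proposition 4.3, the theorem remains true when the lower limit in (ii) is replaced by a limit.
- The assumption $n\ge2$, which is also made in [1], cannot be dropped. For $n=1$, take $c=1$, $S=\{0\}$ and $T=[0,1]$. Let $f(0)=f(2)=1$ and $f=0$ elsewhere. Then (ii) holds and (i) fails.

## 5 More examples

The following examples are not needed for the proof.

First let $f(\epsilon)=\lambda\epsilon$ with $\lambda\ge0$, and let $B$ be the closed unit ball. The constraints of $S_f$ read

$$\pi^t(x+\lambda c)\le h(\pi)+\lambda\qquad\text{for all unit vectors }\pi.$$

The right-hand side is the maximum of $\pi^ty$ over the compact convex set $S+\lambda B$. By separation, $S_f=S+\lambda(B-c)$, and this relaxation is optimality-equivalent by Corollary 4.2. For a nonempty polytope $S=\{x:Ax\le b\}$, it is the set of points $x$ such that $A(x+\lambda c-\lambda u)\le b$ for some $u\in B$. This is formulation (12) of [1], which is derived there by second-order cone duality.

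Now let $f(\epsilon)=k\sqrt\epsilon$ with $k>0$. Fix a unit vector $u$ orthogonal to $c$. Among the maximizers of $c^tx$ over $S$, choose $x^*$ with $u^tx^*$ largest, and put $x=x^*+(k/\sqrt2)u$. Then $c^tx=h(c)$ and $u^tx>u^tx^*$, so $x\notin S$. For $\pi\in U_\epsilon$, Lemma 3.1(b) gives

$$\pi^tx-h(\pi)\le\frac k{\sqrt2}\,\pi^tu=\frac k{\sqrt2}\,(\pi-c)^tu\le k\sqrt\epsilon,$$

so $x\in S_f$. Since $f(0)=0$, the point $x$ is optimal over $S_f$. Thus this function creates a new optimal solution for every nonempty compact convex $S$ and every $k>0$.

## 6 Conclusion

The characterization of Ben-Ameur and Neto rests on two estimates. A point outside $S$ whose objective value is at least the optimum violates, for every small $\epsilon$, some valid inequality with normal in $U_\epsilon$ by a fixed positive multiple of $\sqrt\epsilon$. Conversely, a point $x$ whose objective value is at most the optimum violates these inequalities by at most $\sqrt{2\epsilon}\,\|x-p\|$, where $p$ is any optimal solution in $S$. Compactness of $T$ turns the second estimate into the rate $o(\sqrt\epsilon)$.
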